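# Sharp Conditions for the Convergence of the Iterates of a Modified Spectral Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For their modified spectral PRP method with an Armijo-type line search, Jiang, Deng, Zheng, and Wan proved that $\liminf\|g_k\|=0$. The same algorithm is analyzed here. If the objective is a Kurdyka-Łojasiewicz (KL) function with locally Lipschitz gradient, every bounded sequence of iterates is shown to have finite length and to converge to a stationary point. No weaker concave modulus of continuity suffices: for each such modulus there is a coercive KL function on $R^3$ whose iterates accumulate at a whole circle. For a $\nu$-Hölder gradient and a Łojasiewicz exponent $q\in(0,1)$, convergence of bounded iterates is guaranteed if and only if $q<\nu$. In that case rates are obtained, and the sublinear rates are proved to be exact in the worst case.

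## 1. Introduction

Conjugate gradient methods store only a few vectors and are therefore widely used for large problems. Their nonconvex convergence theory usually ends with the assertion that some subsequence of the gradients tends to zero. This does not tell us whether the iterates approach a point, or how fast.

Consider the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A method of Polak-Ribière-Polyak (PRP) type sets $x_{k+1}=x_k+\alpha_kd_k$ and forms $d_k$ with the parameter
$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{1.2}$$
The original PRP method may cycle even with exact line search [20]. Convergent versions were given by Gilbert and Nocedal [8], Grippo and Lucidi [9], Zhang, Zhou, and Li [21], and Cheng [6]. Jiang, Deng, Zheng, and Wan [10] studied the spectral version recalled in Section 2. Their main result [10, Theorem 3.5] is that
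$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.3}$$
if the initial level set is bounded and $g$ is Lipschitz continuous near it.

More is known for other schemes. Li and Zhou [14] obtained strong convergence and a local R-linear rate for a modified PRP method with the standard Armijo rule. Lipschitz continuity is dispensed with in [13] for directions that satisfy an angle condition. Complexity bounds for restarted or safeguarded methods appear in [5, 11, 18].

Convergence of the whole sequence is usually derived from the following property. The function $f$ has the *KL property* at $\bar x$ if there are $\eta>0$ and a continuous concave function $\chi$ on $[0,\eta)$, with $\chi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that
$$\chi'\big(f(x)-f(\bar x)\big)\,\|g(x)\|\ge1 \tag{1.4}$$
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. It has *Łojasiewicz exponent* $q\in(0,1)$ at $\bar x$ if, for such $x$ and some $\mu>0$,
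$$\|g(x)\|\ge\mu\big(f(x)-f(\bar x)\big)^q. \tag{1.5}$$
A *KL function* has the KL property at every stationary point. Real analytic functions [17] and $C^1$ functions definable in an o-minimal structure [12] are examples.

The convergence theorems of Absil, Mahony, and Andrews [1], Attouch, Bolte, and Svaiter [3], and Noll and Rondepierre [19], and their recent extensions [2, 16], assume a strong descent, relative error, or angle condition at every iteration. The algorithm of [10] has no restart or safeguard that enforces such a condition. Indeed, its directions can become orthogonal to the gradients at a geometric rate.

In this paper the following results are proved for that algorithm, for every admissible choice of its parameters. The iterates are assumed to be bounded.

1. Continuity of $g$ is enough for (1.3).
2. If $f$ is a KL function and $g$ is locally Lipschitz, the iterates have finite length and converge to a stationary point. This is a case of an integral criterion valid for any modulus of continuity.
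3. Result 2 fails in $R^3$ for every concave modulus weaker than the Lipschitz one.
4. If $g$ is locally $\nu$-Hölder and the Łojasiewicz exponent at the stationary points is $q$, convergence is guaranteed exactly when $q<\nu$. For $\nu/2<q<\nu$, the errors in the objective and in the iterates are $O(k^{-\nu/(2q-\nu)})$ and $O(k^{-(\nu-q)/(2q-\nu)})$. These orders are attained whenever $q\ge\nu/(1+\nu)$, and no smaller $q$ can occur at the limit of an infinite run.

Results 2–4 are the main contribution. To our knowledge, they were not previously available for a PRP method whose angles are not controlled. The proof rests on the fact that short steps damp the PRP direction, an idea that goes back to Property $(*)$ of [8]. We turn it into a potential function and combine it with the telescoping argument of [1, 3].

Section 2 recalls the algorithm. Section 3 contains the convergence analysis, and Section 4 the examples that show its sharpness. Section 5 concludes.

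## 2. Spectral PRP Conjugate Gradient Algorithm

The direction of [10] is $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}-\frac{(d_{k-1}^Tg_k)(g_k^Tg_{k-1})}{\|g_k\|^2\|g_{k-1}\|^2}. \tag{2.1}$$
We use the notation
$$\gamma_k=\|g_k\|,\quad r_k=\frac{\|d_k\|}{\gamma_k},\quad s_k=x_{k+1}-x_k,\quad \sigma_k=\|s_k\|,\quad \Delta_k=f(x_k)-f(x_{k+1}).$$
Let $P_k$ be the orthogonal projection onto $g_k^\perp$. The first lemma contains the descent identity of [10, Lemma 2.1] and identifies (2.1) with the direction of Cheng [6].

**Lemma 2.1.** *For $k\ge1$, the direction (2.1) equals*
$$d_k=-g_k+\beta_kP_kd_{k-1}. \tag{2.2}$$
*Moreover, for $k\ge0$,*
$$g_k^Td_k=-\gamma_k^2,\qquad r_k\ge1,\qquad r_{k+1}\le1+2r_k\frac{\|y_k\|}{\gamma_k}. \tag{2.3}$$

*Proof.* The identity in (2.3) is clear for $k=0$. If it holds for $k-1$, then $\theta_k=1+\beta_kg_k^Td_{k-1}/\gamma_k^2$. This gives (2.2), and hence the identity for $k$. The Cauchy-Schwarz inequality gives $r_k\ge1$ and $|\beta_{k+1}|\le\gamma_{k+1}\|y_k\|/\gamma_k^2$. With (2.2), the last inequality follows, even without the factor 2. □

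**Algorithm 2.2** (see [10]).

*Step 1.* Fix $\delta_1,\rho\in(0,1)$, $\delta_2>0$, and $x_0\in R^n$. Put $k:=0$.

*Step 2.* Stop if $g_k=0$. Otherwise form $d_k$ from (2.1).

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which
$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2. \tag{2.4}$$

*Step 4.* Put $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 2.

Step 3 is finite because $d_k$ is a descent direction [10, Proposition 2.3]. The stopping tolerance has been set to zero, and only infinite runs are considered below.

## 3. Global Convergence

**Assumption 3.1.** The function $f$ is continuously differentiable on $R^n$, and $\{x_k\}$ is bounded.

The sequence is bounded whenever the initial level set is. By (2.4),
$$\Delta_k\ge\delta_2\sigma_k^2>0. \tag{3.1}$$
Thus $f(x_k)$ decreases to a finite limit $f^*$, the gaps $e_k=f(x_k)-f^*$ are positive, and $\sigma_k\to0$. The set $X$ of accumulation points is nonempty and compact, and $f=f^*$ on $X$.

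A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive, $\omega(t)/t$ is nonincreasing, and
$$\omega(t)\le\omega(w)\max\{1,t/w\}\qquad(t\ge0,\ w>0). \tag{3.2}$$
Put $\kappa=(1-\delta_1)/8$.

**Assumption 3.2.** For each stationary point $\bar x\in X$ there are an open ball $U$ centered at $\bar x$, a modulus $\omega$, and a nondecreasing function $\psi:(0,\eta)\to(0,\infty)$ such that
$$\|g(x)-g(x')\|\le\omega(\|x-x'\|)\quad(x,x'\in U),\qquad \int_0^\eta\frac{dt}{\psi(t)}<\infty,$$
and
$$\kappa\|g(x)\|\ge\omega\big(\psi(f(x)-f^*)\big)\qquad(x\in U,\ 0<f(x)-f^*<\eta).$$

Two cases are of particular interest.

* **(L)** The gradient is Lipschitz near $\bar x$, and (1.4) holds. Take $\omega(t)=Lt$ and $\psi=\kappa/(L\chi')$, reducing $\eta$ if necessary.
* **(H)** The gradient is $\nu$-Hölder near $\bar x$, where $\nu\in(0,1]$, and (1.5) holds with $q<\nu$. Take $\omega(t)=Ht^\nu$ and $\psi(t)=(\kappa\mu/H)^{1/\nu}t^{q/\nu}$.

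We call $w>0$ an *admissible radius* at iteration $k$ if $(1+\delta_2)w\le\kappa\gamma_k$ and
$$\|g(x)-g_k\|\le\kappa\gamma_k\max\Big\{1,\frac{\|x-x_k\|}{w}\Big\}\quad\text{whenever }\|x-x_k\|\le\frac{\sigma_k}{\rho}. \tag{3.3}$$
Any smaller positive number is then admissible too. Define
$$R_k=\max\{2,r_k\},\qquad V_k=2\log_2\frac{R_k}{2}\ge0,\qquad M=\frac{4}{\delta_2\rho^2}.$$
The next lemma replaces the angle condition. A long step is paid for by the decrease of $f$, and a short step by the decrease of $V_k$.

**Lemma 3.3.** *If $w$ is admissible at iteration $k$, then*
$$1+\frac{\sigma_k}{w}+V_{k+1}-V_k\le M\frac{\Delta_k}{w^2}. \tag{3.4}$$

*Proof.* Let $\tau=\sigma_k/w$. From (2.3), (3.3), and $\kappa\le1/8$,
$$r_{k+1}\le1+\frac{r_k}{4}\max\{1,\tau\}. \tag{3.5}$$

Suppose first that $\tau\ge\rho$. By (3.5), $R_{k+1}\le R_k\max\{1,\tau\}$, so $V_{k+1}-V_k\le2\tau$. The left side of (3.4) is then at most $1+3\tau\le4\tau^2/\rho^2$, and (3.1) gives the claim.

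Suppose next that $\tau<\rho$. Then $\sigma_k<w<\gamma_k\le\|d_k\|$. Hence $\alpha_k<1$, and the trial step $\alpha_k/\rho$ was rejected. Put $t=\sigma_k/\rho<w$ and $u=d_k/\|d_k\|$, so that $g_k^Tu=-\gamma_k/r_k$. The rejection, the mean value theorem, and (3.3) give
$$-\delta_1\frac{t\gamma_k}{r_k}-\delta_2t^2<f(x_k+tu)-f(x_k)\le-\frac{t\gamma_k}{r_k}+\kappa\gamma_kt.$$
Therefore $(1-\delta_1)\gamma_k/r_k<\kappa\gamma_k+\delta_2w\le2\kappa\gamma_k$, which means $r_k>4$. Now (3.5) yields $R_{k+1}\le R_k/2$, that is, $V_{k+1}\le V_k-2$. The left side of (3.4) is negative. □

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, there are $k_0$ and $c>0$ such that $\Psi(e_k)$ is admissible at every iteration $k\ge k_0$, where*
$$\Psi=c\min\{1,\psi_1,\dots,\psi_\ell\}$$
*and the $\psi_i$ are finitely many of the functions in Assumption 3.2. If $X$ contains no stationary point, then $\Psi\equiv c$.*

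*Proof.* Let $\bar x\in X$ be nonstationary. Choose an open ball $U$ around it on which $\|g(x)\|\ge\|g(\bar x)\|/2$ and $\|g(x)-g(x')\|\le\kappa\|g(\bar x)\|/2$. If the closed ball of radius $\sigma_k/\rho$ around $x_k$ lies in $U$, then the constant $\kappa\|g(\bar x)\|/(2+2\delta_2)$ is admissible.

Let $\bar x\in X$ be stationary, with $U,\omega,\psi,\eta$ as in Assumption 3.2. Suppose that the same closed ball lies in $U$ and that $e_k<\eta$. Put
$$w=\min\Big\{1,\frac{\omega(1)}{1+\delta_2}\Big\}\min\{1,\psi(e_k)\}.$$
Concavity gives $(1+\delta_2)w\le\omega(\psi(e_k))\le\kappa\gamma_k$. Also $\omega(w)\le\omega(\psi(e_k))\le\kappa\gamma_k$, so (3.2) implies (3.3). Thus $w$ is admissible.

Finitely many of these balls, with their radii halved, cover $X$. For large $k$, the point $x_k$ lies in one of the halved balls, $\sigma_k/\rho$ is less than all their radii, and $e_k$ is less than all the corresponding $\eta$. It remains to take the least of the resulting admissible radii. □

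We can now prove the convergence theorem.

**Theorem 3.5.** *Let Assumption 3.1 hold.*

(i) *We have $\liminf_{k\to\infty}\|g_k\|=0$.*

(ii) *If Assumption 3.2 also holds, then*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|<\infty,$$
*and $\{x_k\}$ converges to a stationary point $x^*$. In particular, this is so if* (L) *or* (H) *holds at each stationary accumulation point.*

(iii) *Suppose in addition that* (H) *holds at $x^*$. If $q>\nu/2$, then*
$$f(x_k)-f^*=O\big(k^{-\nu/(2q-\nu)}\big),\qquad \|x_k-x^*\|=O\big(k^{-(\nu-q)/(2q-\nu)}\big). \tag{3.6}$$
*If $q\le\nu/2$, both sequences converge R-linearly.*

*Proof.* (i) Suppose that $X$ contains no stationary point. Then Assumption 3.2 is vacuous, and a constant $c$ is admissible for $k\ge k_0$. Summing (3.4) gives $k-k_0\le V_{k_0}+Me_{k_0}/c^2$ for all $k$, which is impossible.

(ii) Put $w_k=\Psi(e_k)$. This sequence is nonincreasing, and $V_{k+1}\ge0$. Multiplying (3.4) by $w_k$, we obtain
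$$\sigma_k+w_{k+1}V_{k+1}-w_kV_k\le M\frac{e_k-e_{k+1}}{\Psi(e_k)}\le M\int_{e_{k+1}}^{e_k}\frac{dt}{\Psi(t)}.$$
Consequently,
$$\sum_{k\ge k_0}\sigma_k\le w_{k_0}V_{k_0}+M\int_0^{e_{k_0}}\frac{dt}{\Psi(t)}.$$
The integral is finite because $c/\Psi\le1+\sum_i1/\psi_i$. Hence $\{x_k\}$ converges, and its limit is stationary by (i).

(iii) Now $X=\{x^*\}$. After increasing $k_0$, we may take $w_k=c\,e_k^{q/\nu}$. Summing (3.4) gives
$$k-k_0\le V_{k_0}+\frac{M}{c^2}\int_{e_k}^{e_{k_0}}t^{-2q/\nu}\,dt. \tag{3.7}$$
For $q>\nu/2$, this is the first estimate in (3.6). By (3.1) and the Cauchy-Schwarz inequality,
$$\sum_{j=k}^{2k-1}\sigma_j\le\sqrt{ke_k/\delta_2}=O\big(k^{-(\nu-q)/(2q-\nu)}\big).$$
Adding these bounds for $k,2k,4k,\dots$ proves the second estimate.

If $q\le\nu/2$, then (1.5) also holds locally with exponent $\nu/2$. In that case (3.7) shows that $e_k$ decays geometrically. So does $\sum_{j\ge k}\sigma_j$, since $\sigma_j\le\sqrt{e_j/\delta_2}$. □

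In particular, bounded iterates converge for every real analytic $f$. The next corollary shows that, for Lipschitz gradients, linear convergence is typical even without a KL hypothesis.

**Corollary 3.6.** *Let $g$ be locally Lipschitz on $R^n$. For almost every $v\in R^n$, every bounded sequence generated by Algorithm 2.2 for $f_v(x)=f(x)-v^Tx$ converges R-linearly to a stationary point of $f_v$.*

*Proof.* Let $E$ be the set where $g$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [7], $g(E)$ has measure zero. Let $v\notin g(E)$ and $g(\bar x)=v$. Near $\bar x$ we have $\|g(x)-v\|\ge c\|x-\bar x\|$ and $f_v(x)-f_v(\bar x)\le C\|x-\bar x\|^2$. Thus (H) holds with $\nu=1$ and $q=1/2$. □

*Remark 3.7.* This section uses only (2.3) and the backtracking rule, and it remains valid for $\delta_1=0$. The three-term direction of [21],
$$d_k=-g_k+\beta_kd_{k-1}-\frac{g_k^Td_{k-1}}{\gamma_{k-1}^2}\,y_{k-1},$$
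also satisfies (2.3). Theorem 3.5 and Corollary 3.6 therefore hold for it with the line search (2.4).

## 4. Counterexamples

We prescribe a trajectory and then modify a simple function in disjoint balls around its points. Prescribed trajectories were used by Powell [20], and a spiral with disjoint local corrections was recently used for the DFP method in [15]. Here the KL inequality must be preserved as well. We therefore make the corrections by changes of variables, which create no new critical values.

The parameters $\delta_1,\rho,\delta_2$ are arbitrary and fixed. Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. Let $W$ be nondecreasing and 1-Lipschitz on $[0,\infty)$, with $W(0)=0$ and $W>0$ elsewhere. Put
$$h(z)=\omega(W(z)),\qquad G(z)=\int_0^zh(t)\,dt,\qquad J(z)=\int_0^z\frac{h(t)}{W(t)}\,dt\in(0,\infty].$$

**Proposition 4.1.** *There are constants $A,c,C>0$, a coercive $C^1$ function $f:R^3\to[0,\infty)$, and an initial point with the following properties.*

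(a) *For all $x,x'$,*
$$\|g(x)-g(x')\|\le C\omega(\|x-x'\|),\qquad \|g(x)\|\ge c\,h\big(G^{-1}(f(x)/A)\big). \tag{4.1}$$
*In particular, $f$ is a KL function, and all its stationary points are global minimizers.*

(b) *Algorithm 2.2 gives $f(x_k)=AG(z_k)$ for $k\ge1$, where $z_k\downarrow0$ and*
$$z_{k+1}=z_k-W(z_k)^2/h(z_k). \tag{4.2}$$

(c) *If $J(1)=\infty$, the accumulation points of $\{x_k\}$ fill a circle. Otherwise $x_k$ converges to a point $x^*$, and $\|x_k-x^*\|\ge cJ(z_k)$ for large $k$.*

*Proof.* Let $I=[1+\rho/4,\,2+1/\rho]$. Fix $\phi\in(0,\pi/4)$ so small that
$$\Big|\frac{\lambda}{\cos2\phi}-\cos2\phi-(\lambda-1)\Big|<\frac\rho8\qquad(\lambda\in I). \tag{4.3}$$
Put $b=\frac12\tan\phi$ and $A=\delta_2/(\sqrt\rho\cos^2\phi)$. Fix $\varepsilon\in(0,1/8)$ with $(b+\varepsilon)/(1-\varepsilon)<b/\rho$.

We shall choose $z_1>0$ small and then $r_1$ large. The symbol $o(1)$ denotes a quantity that tends to zero as $z_1\to0$, uniformly in $k$. Constants $c,C$ are independent of $k$.

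*Step 1: the points.* Define $z_k$ by (4.2), and put $w_k=W(z_k)\le z_k$ and $h_k=h(z_k)$. Since $t/\omega(t)$ is nondecreasing and tends to zero with $t$, we have $z_k/2\le z_{k+1}<z_k$ for small $z_1$. A positive limit is incompatible with (4.2), so $z_k\downarrow0$. Moreover, $0\le w_k-w_{k+1}\le w_k^2/h_k$. Together with (3.2), this gives
$$\frac{w_k}{h_k}=o(1),\qquad \frac{w_{k+1}}{w_k}=1+o(1),\qquad \frac{h_{k+1}}{h_k}=1+o(1). \tag{4.4}$$
Set $t_1=0$ and $t_{k+1}=t_k+w_k$. For $k\ge1$, define the zigzag helix
$$x_k=(\varrho_k\cos t_k,\ \varrho_k\sin t_k,\ z_k),\qquad \varrho_k=1+(-1)^kbw_k.$$
In the radial, tangential, and vertical frame at the angle $t_k$,
$$s_k=\big(\varrho_{k+1}\cos w_k-\varrho_k,\ \varrho_{k+1}\sin w_k,\ -w_k^2/h_k\big)=w_k\big[((-1)^{k+1}2b,\,1,\,0)+o(1)\big]. \tag{4.5}$$
Hence $\sigma_k=(1+o(1))w_k/\cos\phi$, and
$$u_k:=s_k/\sigma_k=((-1)^{k+1}\sin\phi,\ \cos\phi,\ 0)+o(1).$$
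For $k\ge2$, write $u_{k-1}=u_k\cos\phi_k+v_k\sin\phi_k$, where $v_k\perp u_k$ is a unit vector and $0<\phi_k<\pi$. Consecutive frames differ by $o(1)$, so
$$\phi_k=2\phi+o(1),\qquad v_k=((-1)^k\cos\phi,\ \sin\phi,\ 0)+o(1).$$
Choose a unit vector $v_1\perp u_1$ of the same form. Then $v_k^Tv_{k-1}=-\cos2\phi+o(1)$ for $k\ge2$.

*Step 2: separation.* Let $B_k$ be the open ball with center $x_k$ and radius $\varepsilon w_k$. We claim that these balls are disjoint.

Suppose that $B_i$ meets $B_k$, where $i<k$. Then $z_i-z_k\le\|x_i-x_k\|<2\varepsilon w_i$, so $w_k\ge3w_i/4$. Also
$$z_i-z_k=\sum_{j=i}^{k-1}\frac{w_j^2}{h_j}\ge\frac{w_k}{h_k}(t_k-t_i).$$
It follows that $w_i\le t_k-t_i\le h_k\le1$. Therefore $\|x_i-x_k\|\ge\varrho_i\sin(t_k-t_i)\ge w_i/4$, a contradiction.

Next let $\mathcal T$ consist of the points $x_k+\tau s_k$ with
$$k\ge1,\qquad \tau\in\{\rho^{-1},\rho^{-2},\dots\},\qquad \delta_2\tau^2\sigma_k^2\le AG(z_k). \tag{4.6}$$
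We claim that $\mathcal T$ meets no $B_i$. Let $x$ be such a point, and let $\varrho(x)$ be its distance from the vertical axis. By (4.6), $\tau w_k=o(1)$. Hence (4.5) gives
$$\varrho(x)-1=(-1)^kbw_k(1-2\tau)+o(1)\tau w_k.$$
Since $2\tau-1\ge(2-\rho)\tau$, we obtain $|\varrho(x)-1|\ge b\tau w_k\ge bw_k/\rho$.

The height of $x$ is less than $z_k$. If $x\in B_i$, then $z_i-\varepsilon w_i<z_k$, and so $w_i\le w_k+\varepsilon w_i$. This implies
$$|\varrho(x)-1|<(b+\varepsilon)w_i\le\frac{b+\varepsilon}{1-\varepsilon}w_k<\frac{bw_k}{\rho},$$
again a contradiction.

*Step 3: gradients and directions.* Given $\gamma_k>0$ and $r_k>1$, define $\xi_k\in(0,\pi/2)$ by $\sin\xi_k=1/r_k$, and put
$$n_k=v_k\cos\xi_k-u_k\sin\xi_k,\qquad m_k=u_k\cos\xi_k+v_k\sin\xi_k,$$
$$g_k=\gamma_kn_k,\qquad d_k=\gamma_kr_ku_k,\qquad \alpha_k=\frac{\sigma_k}{\gamma_kr_k}.$$
Then $s_k=\alpha_kd_k$, $g_k^Td_k=-\gamma_k^2$, and $d_k+g_k=\gamma_kr_k\cos\xi_k\,m_k$.

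For $k\ge2$, write $Q=\gamma_k/\gamma_{k-1}$ and $\lambda=r_k/r_{k-1}$. We have $P_ku_{k-1}=\cos(\phi_k-\xi_k)m_k$ and $\beta_k=Q(Q-n_k^Tn_{k-1})$. Thus (2.2) is equivalent to
$$Q=Q(\lambda):=\frac{\lambda\cos\xi_k}{\cos(\phi_k-\xi_k)}+n_k^Tn_{k-1}. \tag{4.7}$$

We construct the data inductively so that (4.7) holds and
$$h_k\le\gamma_k\le h_k/\rho,\qquad r_k/r_{k-1}\in I,\qquad \alpha_k\text{ is an integer power of }\rho. \tag{4.8}$$
Start with $\gamma_1=h_1$ and a large $r_1$ for which $\alpha_1$ is a power of $\rho$. Suppose that the data up to $k-1$ are given. The function $Q(\lambda)$ is continuous on $I$, and $\xi_k,\xi_{k-1}\le\arcsin(1/r_1)$. For small $z_1$ and large $r_1$, (4.3) therefore gives
$$|Q(\lambda)-(\lambda-1)|<\rho/4\qquad(\lambda\in I),$$
uniformly in $k$. So $Q<\rho/2$ at the left end of $I$, and $Q>1/\rho$ at the right end.

The number $Q_0=h_k/\gamma_{k-1}$ lies in $[\rho/2,1]$. Hence there is a subinterval $[\lambda',\lambda'']$ of $I$ on which $Q_0\le Q\le Q_0/\rho$, with $Q(\lambda')=Q_0$ and $Q(\lambda'')=Q_0/\rho$. On this subinterval,
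$$\alpha_k=\frac{\sigma_k}{\lambda Q(\lambda)\gamma_{k-1}r_{k-1}}$$
changes continuously by a factor greater than $1/\rho$. It is therefore a power of $\rho$ for some $\lambda$. This completes the induction.

By (4.4) and (4.8), the quotient $h_k/(w_kr_k)$ is nonincreasing. Thus
$$\frac{\alpha_k\gamma_k^2}{\sigma_k^2}=\frac{\gamma_k}{r_k\sigma_k}\le\frac{Ch_1}{w_1r_1},\qquad \alpha_k\le\frac{C}{r_1},$$
where $C$ does not depend on $r_1$. For sufficiently large $r_1$ we have, for all $k\ge1$,
$$\alpha_k\le1,\qquad \delta_1\alpha_k\gamma_k^2\le(\rho^{-1/4}-1)\delta_2\sigma_k^2. \tag{4.9}$$

*Step 4: a convex base function.* Let $D$ be the closed disc of radius 2 centered at the origin in the plane $z=0$, and put
$$F(x)=AG(\operatorname{dist}(x,D)).$$
This function is convex, coercive, and $C^1$. Its gradient vanishes on $D$. Elsewhere it equals $Ah(\|a\|)a/\|a\|$, where $a=x-\operatorname{proj}_Dx$ is a 1-Lipschitz function of $x$. In particular, $\|\nabla F\|=Ah(G^{-1}(F/A))$.

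If $\|a'\|\le\|a\|$ and $t=\|a-a'\|$, the corresponding gradients differ by at most
$$A\omega(t)+2A\omega(\|a\|)\min\{1,t/\|a\|\}\le3A\omega(t).$$
So $F$ satisfies (4.1).

We have $F(x_k)=AG(z_k)$ and $\nabla F(x_k)=(0,0,Ah_k)^T$. By (4.2) and (4.4), both $-\nabla F(x_k)^Ts_k$ and $F(x_k)-F(x_{k+1})$ equal
$$(1+o(1))Aw_k^2=(1+o(1))\rho^{-1/2}\delta_2\sigma_k^2.$$
For small $z_1$ it follows that
$$F(x_k)-F(x_{k+1})\ge\rho^{-1/4}\delta_2\sigma_k^2,\qquad -\nabla F(x_k)^Ts_k<\rho^{-1}\delta_2\sigma_k^2. \tag{4.10}$$

*Step 5: inserting the gradients.* Fix a smooth function $\zeta$ that has compact support in the open unit ball and equals one near the origin. For a matrix $N$, let $\Theta_N$ be the time-one map of the vector field $y\mapsto\zeta(y)Ny$. It is a diffeomorphism that fixes the origin, is the identity outside the support of $\zeta$, and has derivative $e^N$ at the origin. For $N$ in a bounded set, $D\Theta_N$, its inverse, and $D^2\Theta_N$ are uniformly bounded.

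By (4.8), $g_k$ is obtained from $\nabla F(x_k)$ by a rotation and a scaling with factor in $[1/A,1/(A\rho)]$. Hence $g_k=(e^{N_k})^T\nabla F(x_k)$ for a bounded sequence $\{N_k\}$. Define
$$\Phi_k(x)=x_k+\varepsilon w_k\Theta_{N_k}\Big(\frac{x-x_k}{\varepsilon w_k}\Big),\qquad E_k=F\circ\Phi_k-F,\qquad \tilde f=F+\sum_{k\ge1}E_k.$$

The function $E_k$ is supported in $B_k$. On this ball $\|\nabla F\|\le A\omega(2w_k)\le2Ah_k$, so $|E_k|+\|\nabla E_k\|\le Ch_k$. The balls are disjoint and $h_k\to0$. Thus the series converges in $C^1$.

For $x,x'\in\bar B_k$ at distance $t\le w_k$, the chain rule and (3.2) give
$$\|\nabla E_k(x)-\nabla E_k(x')\|\le Ch_k\,t/w_k+C\omega(Ct)\le C'\omega(t).$$
This estimate extends to $R^3$ because $\nabla E_k$ vanishes on the boundary of $B_k$ and outside it. At any two points at most two terms of the series are nonzero. Hence $\tilde f$ satisfies the first inequality in (4.1).

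It also satisfies the second, because $\tilde f=F\circ\Phi_k$ on $B_k$, the matrices $(D\Phi_k)^{-1}$ are uniformly bounded, and $\tilde f$ and its gradient agree with those of $F$ outside the balls. Finally, $\tilde f\ge0$ is coercive, $\nabla\tilde f(x_k)=g_k$, and $\tilde f=F$ on
$$S=\mathcal T\cup\{x_k:k\ge1\}.$$

*Step 6: the initial point.* Put
$$g_0=-\gamma_1\tan\xi_1\,m_1,\qquad d_0=-g_0,\qquad x_0=x_1-d_0.$$
Since $g_0\perp g_1$, we have $\beta_1=\cot^2\xi_1$. Therefore $\beta_1P_1d_0=\gamma_1\cot\xi_1\,m_1=d_1+g_1$, which is (2.2) for $k=1$. For large $r_1$, the point $x_0$ lies in $B_1\setminus\{x_1\}$, and hence outside $S$.

Each index $k$ contributes finitely many points to $S$, all of height at most $z_k$. Thus $O=\{z>0\}\setminus S$ is open and connected, and it contains $x_0$. Choose $\hat x\in O$ with
$$\tilde f(\hat x)\ge F(x_1)+(\delta_1+\delta_2)\|g_0\|^2.$$
Flows of cut-off constant vector fields move any point of $O$ to all nearby points. By connectedness, some smooth diffeomorphism $\Phi_0$ with compact support in $O$ maps $x_0$ to $\hat x$. Since $\tilde f(\hat x)>0$, we have $\nabla\tilde f(\hat x)\ne0$. Composing with a map of the kind used in Step 5, supported in a small ball around $x_0$, we can therefore arrange that
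$$f:=\tilde f\circ\Phi_0$$
has gradient $g_0$ at $x_0$.

This single smooth, compactly supported change of variables preserves (4.1) up to constants. It also preserves the values and gradients on $S$. By (4.1), stationary points have $f=0$, and (1.4) holds there with $\chi(t)=(A/c)G^{-1}(t/A)$. This proves (a).

*Step 7: the line search.* At $k=0$, the unit step is accepted by the choice of $\hat x$. For $k\ge1$, the step $\alpha_k$ belongs to $\{1,\rho,\rho^2,\dots\}$ and satisfies (2.4), by (4.9) and (4.10).

Every larger trial step leads to a point $x=x_k+\tau s_k$ with $\tau\in\{\rho^{-1},\rho^{-2},\dots\}$. If the inequality in (4.6) fails, then $f(x)\ge0>f(x_k)-\delta_2\tau^2\sigma_k^2$. If it holds, then $x\in\mathcal T$, and convexity and (4.10) give
$$f(x)=F(x)\ge F(x_k)+\tau\nabla F(x_k)^Ts_k>f(x_k)-\delta_2\tau^2\sigma_k^2.$$
In both cases the trial step is rejected. By Lemma 2.1, Algorithm 2.2 generates exactly the prescribed points. This proves (b).

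On $[z_{j+1},z_j]$, the function $h/W$ lies between $h_j/w_j$ and $2h_j/w_j$. By (4.2),
$$\tfrac12J(z_k)\le\sum_{j\ge k}w_j\le J(z_k).$$
If $J(1)=\infty$, then $t_k\to\infty$ with increments tending to zero. The accumulation set is then the unit circle in the plane $z=0$. Otherwise $t_k$ has a finite limit $t_\infty$, the iterates converge, and
$$\|x_k-x^*\|\ge\varrho_k\sin(t_\infty-t_k)\ge cJ(z_k)$$
for large $k$. This proves (c). □

Suitable choices of $W$ now give the sharpness results.

**Theorem 4.2.** *Fix any $\delta_1,\rho\in(0,1)$ and $\delta_2>0$.*

(i) *Let $\omega$ be a modulus. Consider all $C^1$ KL functions, in all dimensions, whose gradients have a constant multiple of $\omega$ as a modulus of continuity. Every bounded run of Algorithm 2.2 on this class converges if and only if $\omega(t)=O(t)$ as $t\downarrow0$.*

(ii) *Let $0<\nu\le q<1$. There is a coercive function on $R^3$, with $\nu$-Hölder gradient and Łojasiewicz exponent $q$ at every stationary point, for which the iterates from some initial point accumulate at a whole circle.*

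(iii) *Let $\nu\in(0,1]$, $\nu/(1+\nu)\le q<\nu$, and $q>\nu/2$. There are a coercive function satisfying* (H) *at every stationary point and an initial point for which both orders in (3.6) are attained.*

*Proof.* (i) Sufficiency is case (L) of Theorem 3.5. If $\omega(t)\ne O(t)$, then $\omega(t)/t\to\infty$ by monotonicity. Choose decreasing numbers $c_j\in(0,2^{-j-1}]$, $j\ge0$, with $\omega(c_j)/c_j\ge2^j$. Let $W(0)=0$ and $W(2^{-j})=c_j$, with $W$ linear between consecutive nodes and constant on $[1,\infty)$. Then $W$ is nondecreasing and 1-Lipschitz. Each interval $[2^{-j-1},2^{-j}]$ contributes at least $1/2$ to $J(1)$. Thus $J(1)=\infty$, and Proposition 4.1 applies.

(ii) and (iii). Put $a=1/(1-q)$, and suppose first that $\nu<1$. Since $q\ge\nu/(1+\nu)$, the number $p=(a-1)/\nu=aq/\nu$ is at least one. Take
$$\omega(t)=t^\nu,\qquad W(z)=\min\{z,1\}^p/p.$$
On $[0,1]$, the functions $h$ and $G$ are constant multiples of $z^{a-1}$ and $z^a$. So (4.1) gives (1.5) with exponent $q$.

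Also, $h/W$ is a multiple of $z^{a-p-1}$ on $(0,1]$. Hence $J(1)=\infty$ exactly when $q\ge\nu$, which proves (ii).

If $q<\nu$, then $J(z)$ is a multiple of $z^{a-p}$ for $z\le1$. Recursion (4.2) becomes $z_{k+1}=z_k-cz_k^{1+2p-a}$, where $2p-a=a(2q-\nu)/\nu>0$. The increments of $z_k^{-(2p-a)}$ tend to a positive constant, so $z_k\asymp k^{-1/(2p-a)}$. By Proposition 4.1,
$$f(x_k)\asymp k^{-\nu/(2q-\nu)},\qquad \|x_k-x^*\|\ge ck^{-(\nu-q)/(2q-\nu)}.$$

For $\nu=1$, we have $a>2$. Take $f(x)=|x|^a$ on $R$ and a small $x_0>0$. Here $d_k=-g_k$, so $x_k>x_{k+1}\ge x_k-ax_k^{a-1}>0$. The increments of $x_k^{2-a}$ are bounded, and hence $x_k\ge ck^{-1/(a-2)}$. Since $1/(a-2)=(1-q)/(2q-1)$, both orders are attained. □

*Remark 4.3.* The restriction $q\ge\nu/(1+\nu)$ in (iii) excludes no infinite convergent run; see [4] for related observations. To see this, let $x_k\to x^*$, and let (H) hold at $x^*$. For small $t>0$, choose $k$ with $\|x_k-x^*\|\le t$. Maximize
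$$\max\{f(x)-f^*,0\}^{1-q}-\tfrac12(1-q)\mu\|x-x_k\|$$
over the ball $\|x-x_k\|\le t$. The maximum is positive because $e_k>0$. By (1.5), the function increases in the gradient direction wherever $f>f^*$, so the maximizer lies on the boundary. At that point $f-f^*\le H(2t)^{1+\nu}$. Therefore $t\le Ct^{(1+\nu)(1-q)}$ for all small $t$, which forces $q\ge\nu/(1+\nu)$.

*Remark 4.4.* In Proposition 4.1, $r_k$ grows geometrically, $\Delta_k/(\gamma_k\sigma_k)\to0$, and $\gamma_{k+1}/\sigma_k\to\infty$. The angle condition, the strong descent condition of [1], and the relative error condition of [3] thus all fail. This includes the examples with $q<\nu<1$, where Theorem 3.5 still gives convergence.

## 5. Conclusion

The subsequential convergence theorem of [10] has been strengthened, without changing the algorithm, to convergence of every bounded sequence of iterates for KL functions with locally Lipschitz gradient. Lipschitz continuity is not needed for (1.3), but it is exactly the modulus needed for convergence on all KL functions. In the Hölder scale the threshold is $q<\nu$, and the sublinear rates are exact. Without Assumption 3.2, only (1.3) is asserted. The counterexamples are three-dimensional and are not claimed to be semialgebraic. We do not know whether the iterates can fail to converge for a planar $C^1$ KL function or for a semialgebraic $C^1$ function with bounded level sets.
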